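# Latent Dimension Governs the Stability of Unique Continuation for Randomly Perturbed Elliptic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unique continuation from an interior subdomain of $\Omega\subset\mathbb R^d$ is Lipschitz stable when the unknown Dirichlet data lie in the span of the first $N$ boundary modes, but the constant is exponential in $N^{1/(d-1)}$. Autoencoders are used in the hope that their latent dimension $n$ will take the place of $N$. We determine to what extent this happens for nonlinear elliptic Euler–Lagrange equations on smooth domains, assuming a coercive second variation and boundary data in a fixed ball of $C^{3,1/2}$. For each fixed equation, some one-dimensional prior remains exponentially unstable. Suppose instead that the prior is fixed first, and that the source and potential then receive an arbitrarily small random perturbation of finite smoothness, known to the solver. With high probability the constant is then at most
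$$(eN/n)^{Cn^{1/(d-1)}}$$
up to factors depending on the perturbation size, the failure probability and the decoder architecture. This holds for linear, ReLU and ELU decoders with arbitrary weights, and linear decoders give a lower bound of the same form. On any prior with covering numbers $O(\eta^{-n})$ we obtain almost sure Hölder stability, with an exponent of the optimal order $n^{-1/(d-1)}$. The Hölder estimate also holds for Laplace's equation on randomly perturbed domains.

## 1 Introduction

Suppose that a solution of an elliptic equation in $\Omega\subset\mathbb R^d$ is measured in an interior subdomain $\omega$ and that its boundary values are unknown. Under a smoothness bound alone, reconstruction in all of $\Omega$ is only logarithmically stable [3]. If the Dirichlet data belong to a known space of dimension $N$, it is Lipschitz stable [9]. The constant is, however, at least of order $\exp(cN^{1/(d-1)})$.

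Burman, Larson, Larsson and Lundholm [7] proposed using a database of boundary observations to reduce this constant. They compress the database to $N$ coefficients by proper orthogonal decomposition (POD), and then to $n\ll N$ latent variables by an autoencoder. The nonlinear inverse problem is solved over the range of the decoder, which we call the prior. Their analysis concerns a linear equation and a linear prior, and the benefit of the nonlinear reduction is studied numerically.

Their example on the unit disc shows why such a benefit is not automatic. The space spanned by $\cos N\theta$ has dimension one, yet its stability constant is exponential in $N$. This suggests that stability is decided by frequency, which an autoencoder does not reduce.

We show that the example is exceptional. A perturbation of the equation with finite smoothness converts a polynomially small part of a high frequency solution into low frequencies, which reach $\omega$. Enough independent conversions are available to separate all elements of any low-dimensional prior at once.

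**Contributions.** The following results hold for smooth domains and $\omega\Subset\Omega$, under the well-posedness hypothesis of Section 2.1 and for data in a fixed ball of $C^{3,1/2}(\partial\Omega)$. The random perturbation, defined in Section 2.2, has size $\varepsilon$. It is independent of the prior and is a known part of the forward model.

- Consider any ReLU decoder from $\mathbb R^n$ to the first $N\ge n$ boundary modes, with $\ell\ge0$ hidden layers of width $n_h$. With probability at least $1-p$, the Lipschitz stability constant on the prior is at most
$$(n_h+1)^{\ell/2}\,p^{-1/n}\,\varepsilon^{-C}\,(eN/n)^{Cn^{1/(d-1)}}.$$
No injectivity or conditioning of the decoder is assumed. ELU decoders, as used in [7], are covered with a nonexplicit architecture factor (Theorem 4.1).
- The last factor is optimal up to the constant in its exponent, for all $1\le n\le N$. Randomness cannot be removed: every fixed equation has a one-dimensional prior with constant at least $c\exp(cN^{1/(d-1)})$ (Theorem 3.8).
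- On every prior with covering numbers $O(\eta^{-n})$, without any frequency cutoff, unique continuation is almost surely Hölder stable with exponent $cn^{-1/(d-1)}$ (Theorem 3.6). Linear equations show that this order is optimal.
- For Laplace's equation one may perturb the domain instead. The Hölder estimate is unchanged, and the Lipschitz bound holds with $eN$ in place of $eN/n$ (Theorem 5.1).

**Previous Works.** A database was combined with linear unique continuation in [6]. Alberti, Arroyo and Santacesaria [1] proved abstract stability results for inverse problems on low-dimensional manifolds. Local stability in latent variables for coefficient identification is studied in [8]. Cârstea [10] derives Hölder stability for finite-dimensional analytic problems from uniqueness, with a nonconstructive exponent. Random measurements are considered in [2, 23], and stability for a random unknown in [24]. To our knowledge, none of these works determines how the stability of unique continuation depends on the latent dimension.

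**Comparison between this Work and Others.** Combining a small ball estimate with a covering argument is standard in embedding theory [14, 19] and in compressed sensing with manifold or generative priors [4, 5]. There one can choose the observation map at random. Here it must remain the solution operator of an elliptic equation, so it is exponentially smoothing for every realization and depends nonlinearly on the randomness. The main new step is Proposition 3.3, which quantifies the number of directions in which the coefficients can move the observation.

Perturbing a worst case instance is the viewpoint of smoothed analysis [20]. The conversion of evanescent waves by random scatterers is known experimentally [16]. Our analytic tools are frequency functions [12] and the propagation of smallness theorem of Logunov and Malinnikova [18]. The lower bounds adapt a determinant argument of Li and Wang [17]. The global singular value decay in Lemma 3.7 is of a known type, see [13, 15].

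**Outline.** Section 2 defines the problem. Section 3 proves the stability estimates and the lower bounds. Section 4 applies them to decoders and learned solution operators. Section 5 treats the nonlinear energy of [7] and random domains, and Section 6 concludes.

**Notation.**

- We write $\|\cdot\|_D$ and $(\cdot,\cdot)_D$ for the norm and inner product of $L^2(D)$, and $\sigma_j$ for the $j$th largest singular value.
- Positive constants $c,C$ may change between occurrences. Unless indicated, they depend only on $\Omega$, $\omega$, the energy, the bounds in Assumption A, and the random basis and exponent $\gamma$ of Section 2.2.

## 2 Inverse Problem and Random Perturbations

### 2.1 Inverse Problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and connected, with $C^\infty$ boundary $\Gamma$ and outward normal $\nu$. Let $\omega\Subset\Omega$ be open and nonempty. Put $X=C^{3,1/2}(\Gamma)$ and $Y=C^{1,1/2}(\overline\Omega)$, and let $X_M$ be the closed ball of radius $M$ in $X$. We denote by $\mathcal V_N$ the span of the first $N$ Laplace–Beltrami eigenfunctions of $\Gamma$.

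Let $W(x,v,\zeta)$ be smooth on $\overline\Omega\times\mathbb R\times\mathbb R^d$, with $W_{\zeta\zeta}$ positive definite, and set
$$E(v)=\int_\Omega W(x,v,\nabla v)\,dx,\qquad \mathcal P(v)=-\nabla\cdot W_\zeta+W_v .$$
Given a source $f$ and a potential $V$, the forward problem is
$$\boxed{\ \mathcal P(u)+Vu=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\Gamma\ }\tag{2.1}$$
The first order terms in its linearization at $u$ cancel, leaving
$$\mathcal L_uw=-\nabla\cdot(a\nabla w)+qw,\qquad a=W_{\zeta\zeta},\quad q=W_{vv}-\nabla\cdot(W_{v\zeta})+V,\tag{2.2}$$
where the derivatives of $W$ are evaluated at $(x,u,\nabla u)$.

**Assumption A.** For a fixed $M>0$ there is a bounded continuous map $g\mapsto u_g$ from $X_{2M}$ to $C^{3,1/2}(\overline\Omega)$ such that $\mathcal P(u_g)=0$, $u_g|_\Gamma=g$, and
$$E''(u_g)[w,w]\ge c\|w\|_{H^1(\Omega)}^2\qquad\text{for all }w\in H_0^1(\Omega).$$

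This holds with any $M$ for the Laplacian and for the nonlinear example of [7], see Section 5.1.

**Lemma 2.1.** There is $\varepsilon_0>0$ such that, for $g\in X_M$ and $\|f\|_Y+\|V\|_Y\le\varepsilon_0$, problem (2.1) has a solution $S(g)=S(g;f,V)$, unique in a ball of fixed radius about $u_g$ in $C^{3,1/2}(\overline\Omega)$. The map $S$ is smooth in $(g,f,V)$, its derivatives of order at most three are uniformly bounded, and $\mathcal L_{S(g)}$ is uniformly coercive on $H_0^1(\Omega)$.

*Proof.* By coercivity and Schauder theory, the linearized Dirichlet problem at $u_g$ has a uniformly bounded inverse from $Y\times X$ to $C^{3,1/2}(\overline\Omega)$. The derivatives of $\mathcal P:C^{3,1/2}(\overline\Omega)\to Y$ are bounded on bounded sets. The implicit function theorem therefore applies with uniform radii. Coercivity persists for small $\varepsilon_0$, and differentiating (2.1) gives the derivative bounds. ∎

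We call such pairs $(f,V)$ *admissible*. We have
$$S(g_1)-S(g_2)=\int_0^1D_gS\big(g_2+s(g_1-g_2)\big)(g_1-g_2)\,ds.\tag{2.3}$$
The integrand solves a coercive linear problem with boundary values $g_1-g_2$, so
$$\|S(g_1)-S(g_2)\|_{H^1(\Omega)}\le C\|g_1-g_2\|_{H^{1/2}(\Gamma)}.\tag{2.4}$$

The inverse problem is to recover $g$ from $S(g)|_\omega$, given $(f,V)$ and a prior $\mathcal G\subset X_M$ containing $g$. Its stability constant is
$$\boxed{\ C_{\rm st}(\mathcal G)=\sup_{g_1\ne g_2\in\mathcal G}\frac{\|g_1-g_2\|_\Gamma}{\|S(g_1)-S(g_2)\|_\omega}\ }$$

### 2.2 Random Perturbations

Let $\{\phi_j\}_{j\ge1}$ be the real orthonormal trigonometric basis of a cube containing $\overline\Omega$, ordered by increasing frequency. Fix $\gamma\ge2$, let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$, and put
$$\boxed{\ f=\varepsilon\sum_{j\ge1}j^{-\gamma}\xi_{2j-1}\phi_j,\qquad V=\varepsilon\sum_{j\ge1}j^{-\gamma}\xi_{2j}\phi_j\ }\tag{2.5}$$
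Since $\|\phi_j\|_Y\le Cj^{3/(2d)}$, the series converge absolutely in $Y$. We always take $0<\varepsilon\le1/2$ so small that every realization is admissible. For any prescribed $s$, the perturbation is $O(\varepsilon)$ in $C^s(\overline\Omega)$ if $\gamma>1+s/d$.

## 3 Analysis for the Nonlinear Problem

We first show that the difference of two solutions, and a large family of adjoint solutions, are bounded below on much of a common ball. This gives a lower bound for the sensitivity to $(f,V)$, which we then convert into a probability estimate.

### 3.1 Propagation of Smallness

Call $\mathcal L=-\nabla\cdot(a\nabla)+q$ *regular* if $a$ is symmetric, $a\ge cI$, and $\|a\|_{C^2}+\|q\|_{C^1}\le C$. The operators (2.2), for $u$ in a bounded subset of $C^{3,1/2}(\overline\Omega)$, are regular, and so are their averages.

We use two known estimates for solutions of $\mathcal Lw=0$ on sufficiently small balls. They need only uniform ellipticity, a Lipschitz bound for $a$, and a bound for $q$.

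**(T1)** ([12], [3, Theorem 2.1].) There is $\kappa\in(0,1/2)$ such that, if $w$ is a solution with $|w|\le1$ in $B(x,R)$ and $0<r\le\kappa R$, then
$$\sup_{B(x,r)}|w|\ge\Big(c\sup_{B(x,\kappa R)}|w|\Big)^{C\log(R/r)}.$$

**(T2)** ([18, Theorem 2.1], rescaled.) If $w$ is a solution with $|w|\le1$ in $B(x,2t)$, and $G\subset B(x,t)$ has measure at least $|B(x,t)|/4$, then $\sup_{B(x,t)}|w|\le C(\sup_G|w|)^c$. Consequently,
$$|w|\ge c\Big(\sup_{B(x,t)}|w|\Big)^C\quad\text{on at least three quarters of }B(x,t).$$

The cited theorems have $q=0$. The general case follows on dividing by a local solution $w_0$ with $1/2\le w_0\le2$ and $|\nabla w_0|\le C$, since $\nabla\cdot(w_0^2a\nabla(w/w_0))=0$.

We also use *odd reflection*. Let $\mathcal L$ be regular and let $y(x')$ parametrize $\Gamma$ locally. The map
$$(x',x_d)\mapsto y(x')-x_d\,(a\nu)(y(x'))$$
is a $C^2$ chart of uniform size. In this chart the coefficients $a_{id}$, $i<d$, vanish at $x_d=0$. Extend these coefficients oddly and the others evenly. If a solution vanishes on $\Gamma$, its odd extension solves the extended equation, which has Lipschitz principal part and bounded potential.

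The first lemma does not require coercivity.

**Lemma 3.1.** Let $U\subset\Omega$ be a smooth domain and $\mathcal L$ regular. Suppose that $z\in C^2(\overline U)$ satisfies $\mathcal Lz=0$, $\|z\|_{\partial U}=1$, and $\|z\|_{H^1(U)}^2\le K$ with $K\ge1$. Then, with $t_U>0$ and the constants depending also on $U$,
$$\boxed{\ \max_{\operatorname{dist}(x,\partial U)\ge t}|z(x)|\ge ce^{-CKt}\qquad(0<t\le t_U)\ }$$

*Proof.* Let $U_s=\{x\in U:\operatorname{dist}(x,\partial U)>s\}$, which is smooth for $s\le2t_U$. On $\partial U_s$, with outward normal $\nu$, put $\mu=a\nu\cdot\nu$ and $\partial_az=a\nabla z\cdot\nu$. Choose a $C^1$ vector field $Z$ on $\overline U$ equal to $a\nu/\mu$ on $\partial U_s$ for all $s\le t_U$. Define
$$H(s)=\int_{\partial U_s}\mu z^2+\int_{U_s}z^2,\qquad I(s)=\int_{\partial U_s}z\,\partial_az=\int_{U_s}(a\nabla z\cdot\nabla z+qz^2).$$
The first term of $H$ equals $\int_{U_s}\nabla\cdot(\mu z^2Z)$. Hence the coarea formula gives
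$$H'=-2I+O(H),\qquad I'=-\int_{\partial U_s}a\nabla z\cdot\nabla z+O(H).$$
By the equation,
$$\nabla\cdot\big((a\nabla z\cdot\nabla z)Z-2(Z\cdot\nabla z)a\nabla z\big)=O(|\nabla z|^2+z^2).$$
We integrate this over $U_s$, and use $\|z\|^2_{H^1(U_s)}\le C(|I|+H)$ and the Cauchy–Schwarz inequality:
$$\int_{\partial U_s}a\nabla z\cdot\nabla z\ge2\int_{\partial U_s}\frac{(\partial_az)^2}{\mu}-C(|I|+H)\ge\frac{2I^2}{H}-C(|I|+H).$$
As long as $H>0$, the quotient $\beta=I/H$ therefore satisfies
$$\beta'=I'/H-\beta H'/H\le C(|\beta|+1).$$
Since $\beta(0)\le CK$, Gronwall's inequality gives $\beta\le CK$, and so $H'\ge-CKH$. Thus $H$ stays positive and $H(t)\ge ce^{-CKt}$. Finally, $H(t)\le C\max_{\overline{U_t}}z^2$. ∎

For coercive $\mathcal L$ and $\psi\in L^2(\omega)$, extended by zero, let $\mathcal L^{-1}\psi\in H_0^1(\Omega)$ be the solution of $\mathcal Lv=\psi$.

**Lemma 3.2.** There is $t_0\in(0,1/2]$ with the following property. Let $\mathcal L$ be regular and uniformly coercive, let $m\ge1$ be an integer, and let $B(x,2t)\subset\Omega$ with $t\le t_0$. Then there is a space $\Psi\subset L^2(\omega)$ of dimension $\binom{m+d-1}{d-1}$ such that every $\psi\in\Psi$ satisfies
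$$\boxed{\ |\mathcal L^{-1}\psi|\ge t^{Cm}\|\psi\|_\omega\quad\text{on at least three quarters of }B(x,t)\ }$$

*Proof.* Fix two disjoint balls of radius $5r_0$ in $\omega$, and require $t_0\le r_0/2$. One of their centers, $x_0$, satisfies $|x-x_0|\ge5r_0$. Thus $U=\Omega\setminus\overline{B(x_0,r_0)}$ is one of two fixed connected domains.

Let $h$ be a homogeneous polynomial of degree $m$ about $x_0$, with $\|h\|_{\partial B(x_0,r_0)}=1$. Solve
$$\mathcal Lw=0\ \text{ in }U,\qquad w=h\ \text{ on }\partial B(x_0,r_0),\qquad w=0\ \text{ on }\Gamma.$$
On the sphere, $h$ is a sum of spherical harmonics of degree at most $m$. The energy and Schauder estimates therefore give
$$\|w\|_{H^1(U)}^2\le Cm,\qquad \|w\|_{C^2(\overline U)}\le Cm^C.$$
Put $\tilde w=w/(Cm^C)$, so that $|\tilde w|\le1$. By Lemma 3.1, $|\tilde w|\ge e^{-Cm}$ at some point at distance at least $t_U$ from $\partial U$. Applying (T1) along a chain of balls, we obtain for each fixed $r>0$
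$$\sup_B|\tilde w|\ge e^{-C_rm}\qquad\text{for every ball }B\subset U\text{ of radius }r.\tag{3.1}$$

Now apply (T1) with center $x$, a small fixed outer radius $R$, and inner radius $ct$. If $x$ is near $\Gamma$, do this for the odd reflection of $\tilde w$ in a boundary chart. In either case the middle ball contains the image of a ball in $U$ of fixed radius. By (3.1),
$$\sup_{B(x,t)}|\tilde w|\ge(ce^{-Cm})^{C\log(C/t)}\ge t^{Cm}.$$
By (T2), $|w|\ge t^{Cm}$ on three quarters of $B(x,t)$.

Let $\chi$ be smooth, zero in $B(x_0,2r_0)$ and one outside $B(x_0,3r_0)$, and set $\psi=\mathcal L(\chi w)$. This function is supported in $\omega$, and $\|\psi\|_\omega\le C\sqrt m\le t^{-Cm}$. Moreover, $\mathcal L^{-1}\psi=\chi w$ equals $w$ on $B(x,t)$. This proves the estimate for $\psi$. It also shows that the linear map $h\mapsto\psi$ is injective, and we take $\Psi$ to be its range. ∎

We decrease $t_0$ so that $2t_0\le t_\Omega$.

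### 3.2 Sensitivity to the Perturbation

For distinct $g_1,g_2\in X_M$ define
$$\varphi=\frac{g_1-g_2}{\|g_1-g_2\|_\Gamma},\qquad z=\frac{S(g_1)-S(g_2)}{\|g_1-g_2\|_\Gamma},\qquad F(\xi)=z|_\omega\in L^2(\omega).$$
We assume that
$$\|\varphi\|_{H^1(\Gamma)}\le K,\qquad\|\varphi\|_X\le\Lambda,\qquad K,\Lambda\ge1.\tag{3.2}$$
Let $F^\sharp$ correspond to a second triple $(g_1^\sharp,g_2^\sharp,\varphi^\sharp)$ of this kind. Formula (2.3) and Lemma 2.1 give
$$\|\partial_{\xi_i}\partial_{\xi_j}F\|_\omega\le C\Lambda,\qquad \|F-F^\sharp\|_\omega\le C\Lambda\,\big\|(g_1,g_2,\varphi)-(g_1^\sharp,g_2^\sharp,\varphi^\sharp)\big\|_{X^3}.\tag{3.3}$$

**Proposition 3.3.** Let $k\ge1$ be an integer, and put
$$m=k^{1/(d-1)},\qquad T=\frac\Lambda\varepsilon\Big(2+\frac Km\Big)^m.$$
There is an integer $J\le T^C$ such that, for every pair satisfying (3.2) and every $\xi$, the derivative of $F$ with respect to $\xi_1,\dots,\xi_J$ satisfies
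$$\boxed{\ \sigma_{2k}\big(DF(\xi)\big)\ge T^{-C}\ }$$

*Proof.* Write $u_i=S(g_i)$ and $\delta=\|g_1-g_2\|_\Gamma$. By (2.3), (2.4) and interpolation,
$$\|z\|_{C^2(\overline\Omega)}\le C\Lambda,\qquad\|z\|_{H^1(\Omega)}^2\le CK.$$
Subtracting the equations for $u_1$ and $u_2$ shows that $z$ is annihilated by the regular operator $\int_0^1\mathcal L_{u_2+s(u_1-u_2)}\,ds$.

Choose
$$t=t_0\min(1,m/K).$$
Lemma 3.1 gives a ball $B(x,2t)\subset\Omega$ with $|z(x)|\ge ce^{-Cm}$. By (T2), applied to $z/(C\Lambda)$, we have $|z|\ge T^{-C}$ on three quarters of $B(x,t)$.

Apply Lemma 3.2 to $\mathcal L_{u_1}$ on this ball, with an integer degree at most $Cm$ chosen so that $\dim\Psi\ge2k$. Let $\psi\in\Psi$ have norm one, and put $v_i=\mathcal L_{u_i}^{-1}\psi$. Since $t^m\ge T^{-C}$, both $|z|$ and $|v_1|$ are at least $T^{-C}$ on half of the ball. Therefore
$$\|zv_1\|_\Omega\ge T^{-C}.\tag{3.4}$$

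Under a variation $(\dot f,\dot V)$ we have $\mathcal L_{u_i}\dot u_i=\dot f-\dot Vu_i$, with $\dot u_i=0$ on $\Gamma$. By symmetry of $\mathcal L_{u_i}$,
$$(\dot F,\psi)_\omega=(\dot f,b_1)_\Omega-(\dot V,b_2)_\Omega,\qquad b_1=\frac{v_1-v_2}\delta,\quad b_2=\frac{u_1v_1-u_2v_2}\delta.$$
The identity $b_2-u_2b_1=zv_1$ and (3.4) yield
$$\|b_1\|_\Omega^2+\|b_2\|_\Omega^2\ge T^{-C_1}.$$

The coefficients of $\mathcal L_{u_1}$ and $\mathcal L_{u_2}$ differ by at most $C\Lambda\delta$ in the maximum norm. Coercivity gives $\|b_1\|_{H^1(\Omega)}\le C\Lambda$, and the same bound follows for $b_2=zv_1+u_2b_1$. Both functions lie in $H_0^1(\Omega)$. Their extensions by zero thus satisfy
$$\sum_{j>J/2}(b_i,\phi_j)_\Omega^2\le C\Lambda^2J^{-2/d}.$$
For even $J$, Parseval's identity now gives
$$\sum_{j\le J}(\partial_{\xi_j}F,\psi)_\omega^2=\varepsilon^2\sum_{j\le J/2}j^{-2\gamma}\sum_{i=1}^2(b_i,\phi_j)_\Omega^2\ge\varepsilon^2J^{-2\gamma}\big(T^{-C_1}-C\Lambda^2J^{-2/d}\big).$$
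Choose $J\le T^C$ so that the last bracket is at least $T^{-C_1}/2$. Then the adjoint of $DF(\xi)$ is bounded below by $T^{-C}$ on $\Psi$, which proves the claim. ∎

**Lemma 3.4.** Let $F$ be a $C^2$ map from $[-1,1]^J$ to a Hilbert space, with $\|\partial_i\partial_jF\|\le B$. Suppose that $\sigma_l(DF)\ge\lambda$ wherever $\|F\|\le\eta$, where $1\le l\le J$ and $0<\lambda\le1\le B$. For uniformly distributed $\xi$,
$$\boxed{\ \mathbb P\big(\|F(\xi)\|\le\eta\big)\le\big(10J^5B\lambda^{-2}\eta\big)^l\ }$$

*Proof.* At a point with $\|F\|\le\eta$, project $DF$ onto its first $l$ left singular vectors to obtain an $l\times J$ matrix $G$. Choose a set $I$ of $l$ columns maximizing $|\det G_I|$. By Cramer's rule, the entries of $G_I^{-1}G$ are bounded by one. Hence the derivative in the variables $\xi_I$ satisfies
$$\sigma_l(D_IF)\ge\sigma_l(G_I)\ge\lambda':=\lambda/\sqrt{lJ}.\tag{3.5}$$

Fix $I$ and the variables outside $I$. Divide $[-1,1]^l$ into $Q^l$ equal cubes, where $Q=\lceil4l^{3/2}B/\lambda'\rceil$. On each cube $D_IF$ varies by at most $\lambda'/2$ in operator norm. If a cube contains a point satisfying (3.5), then
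$$\|F(\xi)-F(\xi')\|\ge\tfrac12\lambda'|\xi-\xi'|$$
throughout that cube. Its subset $\{\|F\|\le\eta\}$ then has diameter at most $4\eta/\lambda'$, and probability at most $(2\eta/\lambda')^l$.

Sum over the cubes, integrate over the other variables, and sum over the at most $J^l$ choices of $I$. The result is at most $(2JQ\eta/\lambda')^l$, which is bounded as claimed. ∎

### 3.3 Stability Estimates

**Theorem 3.5.** Assume A, and let $(f,V)$ be given by (2.5). Let $\mathcal Z$ be a fixed set of pairs of distinct elements of $X_M$ satisfying (3.2). Suppose that, for an integer $k\ge1$, a number $L\ge1$ and all $0<\eta\le1$, the corresponding triples $(g_1,g_2,\varphi)$ can be covered by $(L/\eta)^k$ balls of radius $\eta$ in $X^3$. Put $m=k^{1/(d-1)}$ and let $0<p<1$. With probability at least $1-p$, all pairs in $\mathcal Z$ satisfy
$$\boxed{\ \|g_1-g_2\|_\Gamma\le Lp^{-1/k}\Big(\frac\Lambda\varepsilon\Big)^C\Big(2+\frac Km\Big)^{Cm}\|S(g_1)-S(g_2)\|_\omega\ }$$

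*Proof.* Fix a pair and condition on $(\xi_j)_{j>J}$. Proposition 3.3, Lemma 3.4 and (3.3) give
$$\mathbb P\big(\|F\|_\omega\le C\Lambda\eta\big)\le(T^{C_2}\eta)^{2k}.$$
Choose one triple from each covering ball that contains one. If some pair has $\|F\|_\omega\le\eta$, then by (3.3) one of the chosen pairs has $\|F\|_\omega\le C\Lambda\eta$. The latter event has probability at most
$$(L/\eta)^k(T^{C_2}\eta)^{2k}=(LT^{2C_2}\eta)^k.$$
Take $\eta=p^{1/k}L^{-1}T^{-2C_2}$. ∎

The next result needs no frequency bound and no hypothesis on normalized differences. It applies, for example, to the range of any Lipschitz map $[0,1]^n\to X_M$.

**Theorem 3.6.** Assume A, and let $(f,V)$ be given by (2.5). Let $n\ge1$ be an integer and $L\ge1$. Let $\mathcal G\subset X_M$ be a fixed set that can be covered by $(L/\eta)^n$ balls of radius $\eta$ in $X$ for all $0<\eta\le1$. With probability at least $1-p$, all $g_1,g_2\in\mathcal G$ satisfy
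$$\boxed{\ \|g_1-g_2\|_\Gamma\le C\Big(Lp^{-1/n}\varepsilon^{-C}\|S(g_1)-S(g_2)\|_\omega\Big)^\theta,\qquad\theta=cn^{-1/(d-1)}\ }$$
In particular, Hölder stability with exponent $\theta$ holds almost surely.

*Proof.* We have $\delta=\|g_1-g_2\|_\Gamma\le M_1:=2M|\Gamma|^{1/2}$. For $j\ge1$, let $\mathcal Z_j$ consist of the pairs with $2^{-j}M_1<\delta\le2^{1-j}M_1$. On this set (3.2) holds with $K=\Lambda=C2^j$, and $(g_1,g_2)\mapsto\varphi$ has Lipschitz constant at most $C4^j$. The covering hypothesis of Theorem 3.5 therefore holds with $k=2n$ and with $C4^jL$ in place of $L$.

Apply that theorem with failure probability $2^{-j}p$, and put $m=n^{1/(d-1)}$. With probability at least $1-p$, for all $j$ and all pairs in $\mathcal Z_j$,
$$\delta\le Lp^{-1/n}\varepsilon^{-C}\,2^{C_3jm}\,\|S(g_1)-S(g_2)\|_\omega.$$
Since $2^j\le2M_1/\delta$ and $\delta\le2M_1$, the estimate follows with $1/\theta=(1+C_3)m$. Letting $p\to0$ gives the last assertion. ∎

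### 3.4 Lower Bounds

Let $\mathcal L$ be regular and uniformly coercive. Let $Ag$ be the restriction to $\omega$ of the solution of $\mathcal Lw=0$ with boundary values $g$. For $v=\mathcal L^{-1}\psi$, Green's formula gives
$$(Ag,\psi)_\omega=-(g,\partial_av)_\Gamma.\tag{3.6}$$
Since $\omega\Subset\Omega$, the $C^2$ norm of $v$ near $\Gamma$ is at most $C\|\psi\|_\omega$. Thus $A$ is bounded on $L^2(\Gamma)$. For $y\in\Gamma$, put $A_rg=A(1_{B(y,r)}g)$.

**Lemma 3.7.** There is $r_1>0$ such that, for all $j\ge1$ and $r\le r_1$,
$$\boxed{\ \sigma_j(A_r)\le Cr^{cj^{1/(d-1)}},\qquad\sigma_j(A)\le C\exp(-cj^{1/(d-1)})\ }$$

*Proof.* By (3.6), $\sigma_1(A_r)\le Cr^{1/2}$. Reflect $v$ in a chart at $y$ and divide by a positive local solution. This gives a function $w$, linear in $\psi$, that solves $\nabla\cdot(\tilde a\nabla w)=0$ in a fixed ball $B_R$, with $\tilde a$ Lipschitz. By the energy estimate and the interior gradient estimate,
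$$\|\nabla w\|_{B_R}\le C\|\psi\|_\omega,\qquad\|A_r^*\psi\|_\Gamma\le Cr^{-1/2}\|\nabla w\|_{B_{C_4r}}.\tag{3.7}$$

On any $j$-dimensional space of functions $\psi$, consider the quadratic forms $Q_s(\psi)=\int_{B_s}\tilde a\nabla w\cdot\nabla w$. We claim that some $\psi\ne0$ in this space satisfies
$$Q_{C_4r}(\psi)\le(C_4r/R)^{cj^{1/(d-1)}}Q_R(\psi).\tag{3.8}$$
We may assume that $Q_{C_4r}$ is positive definite. For $C_4r<s<R$, choose a $Q_s$-orthonormal basis, with corresponding functions $w_i$, such that the functions $h_i=w_i-\operatorname{mean}_{\partial B_s}w_i$ are orthogonal on $\partial B_s$. Then
$$1=\int_{\partial B_s}h_i\,\tilde a\nabla w_i\cdot\nu\le C\|h_i\|_{\partial B_s}\|\nabla w_i\|_{\partial B_s}.$$
With $\nabla_T$ denoting the tangential gradient, it follows that
$$\frac d{ds}\log\det Q_s\ge c\sum_{i=1}^j\|\nabla w_i\|_{\partial B_s}^2\ge c\sum_{i=1}^j\frac{\|\nabla_Th_i\|_{\partial B_s}}{\|h_i\|_{\partial B_s}}\ge\frac cs\,j^{d/(d-1)}.$$
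For the last step, each quotient dominates the Rayleigh quotient of $\sqrt{-\Delta_{\partial B_s}}$. By Ky Fan's principle, their sum is at least the sum of the first $j$ positive eigenvalues of that operator. Integrating in $s$ and taking the $j$th root proves (3.8).

By (3.7), (3.8) and the max–min principle,
$$\sigma_j(A_r)\le Cr^{-1/2}(C_4r/R)^{cj^{1/(d-1)}}.$$
Taking the geometric mean with $\sigma_j(A_r)\le Cr^{1/2}$ proves the first bound for small $r_1$.

For the second, partition $\Gamma$ into a fixed number $P$ of sets $\Gamma_i$, each contained in a ball $B(y_i,r_1)$, and use $\sigma_{P(j-1)+1}(A)\le\sum_i\sigma_j(A1_{\Gamma_i})$. ∎

**Theorem 3.8.** Assume A.

(a) For all $1\le n\le N$ there is an $n$-dimensional subspace $\mathcal E\subset\mathcal V_N$ such that, for every admissible $(f,V)$,
$$\boxed{\ C_{\rm st}(\mathcal E\cap X_M)\ge c\,(eN/n)^{cn^{1/(d-1)}}\ }$$

(b) For every admissible $(f,V)$ and every $N$ there is a line $\mathcal E\subset\mathcal V_N$ with $C_{\rm st}(\mathcal E\cap X_M)\ge c\exp(cN^{1/(d-1)})$.

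(c) Let $\mathcal P$ be linear. For each $n$ there is a prior as in Theorem 3.6 on which no admissible $(f,V)$ gives a Hölder exponent larger than $Cn^{-1/(d-1)}$. For each fixed admissible $(f,V)$ there is such a prior with $n=1$ on which no Hölder estimate holds.

*Proof.* Let $A$ correspond to $\mathcal L_{S(0)}$. Considering the pairs $(\tau g,0)$ as $\tau\to0$ gives
$$C_{\rm st}(\mathcal E\cap X_M)\ge\|g\|_\Gamma/\|Ag\|_\omega\qquad(0\ne g\in\mathcal E).$$
Every $j$-dimensional space contains a unit vector $g$ with $\|Ag\|_\omega\le\sigma_j(A)$. Thus Lemma 3.7 with $j=N$ proves (b).

For (a), put $m=n^{1/(d-1)}$, $K=N^{1/(d-1)}$ and $r=(m/K)^{1/2}$. If $r$ exceeds a small fixed constant, then $N/n$ is bounded, and the same argument proves (a) for any $\mathcal E$. Assume therefore that $r$ is small.

Products of sines on a coordinate cube provide an $n$-dimensional space $\mathcal E_0$ of functions supported in $\Gamma\cap B(y,r/2)$ with $\|\nabla_Th\|_\Gamma\le C(m/r)\|h\|_\Gamma$. Let $\Pi_N$ be the orthogonal projection onto $\mathcal V_N$, put $s=r/K$, and set $h_s=e^{s\Delta_\Gamma}h$. For $h\in\mathcal E_0$ of norm one,
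$$\|h_s\|_\Gamma\ge e^{-Cmr},\qquad\|h_s-\Pi_Nh_s\|_\Gamma\le e^{-cm/r},\qquad\|h_s\|_{\Gamma\setminus B(y,r)}\le e^{-cm/r}.$$
The first bound is Jensen's inequality for the spectral measure of $h$, and the second follows from Weyl's law. The third is the Davies–Gaffney estimate [11]: the heat semigroup between sets at distance $b$ has $L^2$ operator norm at most $e^{-b^2/(4s)}$.

For small $r$ we get $\|\Pi_Nh_s\|_\Gamma\ge\frac12e^{-Cmr}$. Hence $\mathcal E=\Pi_Ne^{s\Delta_\Gamma}\mathcal E_0$ has dimension $n$, and it does not depend on $(f,V)$. Choose $h\in\mathcal E_0$ of norm one with $\|A_rh_s\|_\omega\le\sigma_n(A_r)$. By Lemma 3.7,
$$\|A\Pi_Nh_s\|_\omega\le Cr^{cm}+Ce^{-cm/r}\le Cr^{cm}.$$
Thus $C_{\rm st}\ge ce^{-Cmr}r^{-cm}\ge cr^{-cm/2}$ for small $r$. Since $1/r=(N/n)^{1/(2d-2)}$, this proves (a).

For (c), note that now $(S(g)-S(0))|_\omega=Ag$. Fix an $n$-dimensional space of smooth compactly supported functions in a chart at $y$. Rescaling gives, for large $j$, spaces $\mathcal E_j$ supported in $B(y,2^{-j})$ on which $\|g\|_\Gamma\ge c_n2^{-j(d+3)}\|g\|_X$. Set
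$$\mathcal G=\bigcup_j\{g\in\mathcal E_j:\|g\|_X\le M2^{-j}\}.$$
This set is covered by $1+\sum_j(3M2^{-j}/\eta)^n$ balls of radius $\eta$, so it satisfies the hypothesis of Theorem 3.6. By Lemma 3.7 it contains, besides zero, elements $g_j$ with
$$\|g_j\|_\Gamma\ge c_n2^{-j(d+4)},\qquad\|Ag_j\|_\omega\le C2^{-cjm}.$$
Any Hölder exponent is therefore at most $(d+4)/(cm)$.

For the last assertion, define $\mathcal G$ in the same way, with $\mathcal E_j$ the line from (b) for $N=2^j$. Sobolev embedding then gives elements with $\|g_j\|_\Gamma\ge c2^{-Cj}$ and $\|Ag_j\|_\omega\le C\exp(-c2^{j/(d-1)})$. This excludes every Hölder exponent. ∎

## 4 Consequences for Methods Based on Machine Learning

### 4.1 Decoders

A decoder is a feedforward network $\phi_{\rm de}:\mathbb R^n\to\mathcal V_N$, $n\le N$, with $\ell$ hidden layers of width at most $n_h$ and an affine output layer. The case $\ell=0$ gives linear and affine priors.

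**Theorem 4.1.** Assume A, and let $(f,V)$ be given by (2.5). Fix a ReLU decoder with arbitrary weights, and let $\mathcal G=\phi_{\rm de}(\mathbb R^n)\cap X_M$. With probability at least $1-p$,
$$\boxed{\ C_{\rm st}(\mathcal G)\le(n_h+1)^{\ell/2}\,p^{-1/n}\,\varepsilon^{-C}\,(eN/n)^{Cn^{1/(d-1)}}\ }$$
For an ELU decoder the same holds with $(n_h+1)^{\ell/2}$ replaced by a constant that depends on $n,n_h,\ell$, but not on $N$ or the weights.

*Proof.* By Weyl's law and Sobolev embedding, all $g\in\mathcal V_N$ satisfy
$$\|g\|_{H^1(\Gamma)}\le K\|g\|_\Gamma,\quad\|g\|_X\le\Lambda\|g\|_\Gamma,\qquad K=CN^{1/(d-1)},\quad\Lambda=CN^C.$$

For ReLU we count affine pieces, as in [5]. Each hidden layer cuts each existing piece by at most $n_h$ hyperplanes, into at most $(n_h+1)^n$ parts. So $\mathcal G$ lies in a union of $(n_h+1)^{n\ell}$ affine spaces of dimension at most $n$. Once the spaces containing $g_1$ and $g_2$ are chosen, $\varphi$ lies in a linear space of dimension at most $2n+1$. The triples can therefore be covered in $X^3$ by
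$$(n_h+1)^{2n\ell}(C\Lambda/\eta)^{4n+1}$$
balls of radius $\eta$. Theorem 3.5 applies with $k=4n+1$ and $L=C\Lambda(n_h+1)^{\ell/2}$. The powers of $N$ are absorbed because $\log N\le Cn^{1/(d-1)}\log(eN/n)$.

For ELU with $\ell\ge1$, the range lies in a subspace of $L^2(\Gamma)$ of dimension at most $n_h+1$. Use orthonormal coordinates there, and relax $g_i\in X_M$ to $\|g_i\|_\Gamma\le M|\Gamma|^{1/2}$. With the weights as parameters, the sets of triples form a family of subsets of a fixed ball in $\mathbb R^{3n_h+3}$. The family does not depend on $N$, its members have dimension at most $2n$, and it is definable in the o-minimal structure $\mathbb R_{\exp}$ [21]. In such a family every member is covered by $C'\eta^{-2n}$ balls of radius $\eta\le1$, with $C'$ depending only on the family [22, Chapters 3–5]. Apply Theorem 3.5 with $k=2n$ and $L=C''\Lambda$, where $C''$ depends on the architecture. ∎

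The same proof applies if $\mathcal V_N$ is replaced by any POD space in $X$. It then gives the bound of Theorem 3.5, with $K$ and $\Lambda$ the constants in the inverse inequalities of that space.

In the plane, Theorems 3.8(a) and 4.1 identify $n\log(eN/n)$ as the order of $\log C_{\rm st}$, apart from the stated prefactors. For fixed $n$, $n_h$ and $\ell$, the constant is polynomial in $N$.

### 4.2 Reconstruction with a Learned Solution Operator

Fix an admissible $(f,V)$ and a prior $\mathcal G\subset\mathcal V_N\cap X_M$. Let $\tilde S$ approximate $S$ on $\mathcal G$, for instance by finite elements or an operator network, and put
$$\delta_0=\sup_{g\in\mathcal G}\|\tilde S(g)-S(g)\|_\omega,\qquad\delta_1=\sup_{g\in\mathcal G}\|\tilde S(g)-S(g)\|_{H^1(\Omega)}.$$

**Proposition 4.2.** Let $u=S(g)$ with $g\in X_M$, and let $u_0\in L^2(\omega)$. If $\hat g$ minimizes $\|u_0-\tilde S(\cdot)\|_\omega$ over $\mathcal G$ up to an error $\delta_2$, then
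$$\|u-\tilde S(\hat g)\|_{H^1(\Omega)}\le\delta_1+C\big(1+N^{\frac1{2d-2}}C_{\rm st}(\mathcal G)\big)\big(\delta_0+\delta_2+\|u-u_0\|_\omega+\operatorname{dist}_{H^{1/2}}(g,\mathcal G)\big).$$

*Proof.* For $g_*\in\mathcal G$, near minimality and (2.4) give
$$\|S(\hat g)-S(g_*)\|_\omega\le4\delta_0+\delta_2+2\|u-u_0\|_\omega+C\|g-g_*\|_{H^{1/2}(\Gamma)}.$$
The definition of $C_{\rm st}$ and the inverse inequality on $\mathcal V_N$ bound $\|\hat g-g_*\|_{H^{1/2}(\Gamma)}$ by $CN^{1/(2d-2)}C_{\rm st}(\mathcal G)$ times the left-hand side. Apply (2.4) to $(g,g_*)$ and $(g_*,\hat g)$, add $\delta_1$, and take the infimum over $g_*$. ∎

Theorem 4.1 therefore controls the amplification of noise, discretization error, network error and error in the prior.

## 5 Examples

### 5.1 A Nonlinear Energy

The computations in [7] use $E(v)=\frac12\int_\Omega(1+v^2)|\nabla v|^2$. With $\mathcal K(t)=\int_0^t\sqrt{1+s^2}\,ds$, this equals $\frac12\|\nabla\mathcal K(v)\|_\Omega^2$. Define $u_g$ by letting $\mathcal K(u_g)$ be the harmonic extension of $\mathcal K(g)$. Then $g\mapsto u_g$ is continuous, and bounded on bounded sets. For $w\in H_0^1(\Omega)$,
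$$E''(u_g)[w,w]=\|\nabla(\mathcal K'(u_g)w)\|_\Omega^2,$$
because the other term in the second variation vanishes by harmonicity. Thus Assumption A holds for every $M$ on every smooth domain, although $E$ is not convex.

### 5.2 Laplace's Equation on a Random Domain

We now take $\mathcal P=-\Delta$ and $f=V=0$. Let $\phi_j$ be the orthonormal Laplace–Beltrami eigenfunctions of $\Gamma$, and put
$$\rho=\varepsilon\sum_{j\ge1}j^{-\gamma}\xi_j\phi_j.$$
Here $\gamma$ is so large that the series converges absolutely in $C^4(\Gamma)$, and $\varepsilon$ is sufficiently small. Let $\Omega_\rho$ be the domain bounded by the points $\Phi(y)=y+\rho(y)\nu(y)$, $y\in\Gamma$. Let $S(g)$ be the harmonic function in $\Omega_\rho$ with $S(g)\circ\Phi=g$ on $\Gamma$.

**Theorem 5.1.** In this model Theorem 3.5 holds with $2+K/m$ replaced by $2\Lambda$. Theorem 3.6 holds as stated, and Theorem 4.1 holds with $eN/n$ replaced by $eN$.

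*Proof.* Extend $\Phi$ along normals with a fixed cutoff, so that it is the identity on $\omega$. The pullback of $-\Delta$ is a regular coercive operator $\mathcal L$ on $\Omega$ that depends smoothly on $\rho$. Hence (3.3) holds.

Put $z=S(\varphi)$ and $z_\nu(y)=\nu(y)\cdot\nabla z(\Phi(y))$. Schauder estimates give $\|z_\nu\|_{C^1(\Gamma)}\le C\Lambda$. Differentiating the boundary condition gives $\dot F=-A(\dot\rho z_\nu)$. By (3.6),
$$(\dot F,\psi)_\omega=(\dot\rho,b)_\Gamma,\qquad b=z_\nu\,\partial_av,\quad v=\mathcal L^{-1}\psi.\tag{5.1}$$

We first bound $z_\nu$ from below. Fix a ball $B\Subset\omega$. Solve $\Delta\Theta=-1$ in $\Omega\setminus\overline B$, with $\Theta=0$ on $\partial B$ and $\partial_\nu\Theta=2$ on $\Gamma$, and extend $\Theta$ smoothly across $\Gamma$. For small $\varepsilon$ and any $\tau>\sup|z_\nu|$, the functions $\pm z-\tau\Theta$ are subharmonic in $\Omega_\rho\setminus\overline B$. At $\Phi(y)$ they have negative derivative in the outward direction $\nu(y)$. Their maxima are therefore attained on $\partial B$, and
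$$c\le\sup_\Gamma|\varphi|\le C\big(\sup_\Gamma|z_\nu|+\|F\|_\omega\big).$$
Consequently, whenever $\|F\|_\omega$ is below a small fixed constant, $|z_\nu|\ge c$ on some set $\Gamma\cap B(y,r)$ with $r=c/\Lambda$.

Next let $x=y-r\nu(y)/4$ and $t=r/16$. Lemma 3.2 gives a space $\Psi$ of dimension at least $2k$ whose unit vectors satisfy $\sup_{B(x,t)}|v|\ge r^{Cm}$. We use the stability of the Cauchy problem [3, Theorem 1.7], rescaled by $r$. For a solution with $|v|\le C$ in $\Omega\cap B(y,r)$ and $v=0$ on $\Gamma$, it gives
$$\sup_{B(x,t)}|v|\le C\Big(r\sup_{\Gamma\cap B(y,r)}|\partial_av|\Big)^c.$$
Hence $\sup_\Gamma|b|\ge r^{Cm}$. Since $\|b\|_{C^1(\Gamma)}\le C\Lambda$, it follows that
$$\|b\|_\Gamma\ge T^{-C},\qquad T=\varepsilon^{-1}(2\Lambda)^m.$$

By Weyl's law, $\sum_{j>J}(b,\phi_j)_\Gamma^2\le C\Lambda^2J^{-2/(d-1)}$. As at the end of the proof of Proposition 3.3, (5.1) now gives $\sigma_{2k}(DF)\ge T^{-C}$ for some $J\le T^C$, wherever $\|F\|_\omega\le c$. This is all that Lemma 3.4 requires. The proof of Theorem 3.5 goes through with the new $T$, after increasing $C_2$ so that $C\Lambda\eta\le c$. The proofs of Theorems 3.6 and 4.1 then apply with this bound. ∎

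On the unit disc, the data $\cos N\theta$ have a stability constant exponential in $N$. By Theorem 5.1, on a random small perturbation of the disc this constant is at most $p^{-1}(N/\varepsilon)^C$ with probability at least $1-p$.

## 6 Conclusions

Under Assumption A, on smooth domains and for boundary data bounded in $C^{3,1/2}$, we have established the following.

1. For a fixed equation, small latent dimension alone does not prevent a stability constant exponential in $N^{1/(d-1)}$.
2. For a fixed decoder and a known random perturbation of the source and potential, the exponent drops to $n^{1/(d-1)}\log(eN/n)$, apart from the prefactors in Theorem 4.1. This order is optimal.
3. Polynomial covering numbers alone suffice for almost sure Hölder stability, with an exponent of optimal order.

The estimates concern the forward model containing the realized perturbation. They do not justify adding an artificial perturbation to a model whose data come from an unperturbed equation, and they do not address how to find a near minimizer in the latent space. It remains open whether domain perturbations suffice for general nonlinear equations, and whether they also achieve the factor $\log(eN/n)$.
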